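# Controlling the FDR in Every Region: The Minimax Price of Local Validity in Spatial Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial discovery map is read region by region, but its false discovery rate (FDR) guarantee refers to the whole map. We determine how many discoveries must be given up to control the FDR within each member of an arbitrary, prespecified family of overlapping regions. Let $d(j)$ be the VC dimension of unions of $j$ regions, and let $\gamma(k)=\max_{j\le k}d(j)/j$. For independent p-values and any weighted thresholds summing to $\alpha k$, a randomized filter controls the FDR at level $\alpha$ in every region, in finite samples. It removes $O(k\gamma(k))$ discoveries in expectation. For $\alpha\le1/2$ and $k\ge32$, the price $\gamma(k)$ is minimax up to universal constants, in the worst case over thresholds. On fine lattices it is constant for discs, of order $\log\log k$ for axis-parallel boxes in two or three dimensions, and of order $\log k$ for ellipses. The upper bound extends, at an explicit extra cost, to thresholds selected from the data and to finite-range dependence. The optimal filter solves a very large linear program, so we also give explicit filters with logarithmic and polylogarithmic prices.

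**Keywords:** epsilon-nets; false discovery rate; regions of interest; VC dimension; weighted p-values

## 1 Introduction

### 1.1 Local reading of discovery maps

The output of a spatial multiple testing procedure is a map, and maps are read locally. A neuroscientist asks about one anatomical structure, and an epidemiologist about one district. The FDR (Benjamini and Hochberg, 1995) does not support such a reading. True discoveries in one place pay for false ones elsewhere, so the discoveries in a given region can all be false with high probability (Finner and Roters, 2001; Chumbley and Friston, 2009).

The LAWS procedure of Cai, Sun and Xia (2022) suggests that more is possible. Its oracle version tests location $s$ at a threshold proportional to $\pi(s)/\{1-\pi(s)\}$, where $\pi(s)$ is the local probability of a signal. The expected number of false positives in any region is then proportional to the expected number of signals there. Those authors aim at interpretability as well as power, and they propose their map as the first stage of a cluster analysis.

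However, the proportionality holds only on average over the signal model, and their FDR guarantee is global and asymptotic. We ask whether a weighted map can be made valid inside every region of a given family, and at what cost.

### 1.2 Challenges of overlapping regions

Disjoint regions can be analyzed separately. At the other extreme, FDR control in all subsets is equivalent to familywise error control, because the set of nulls is one of the subsets. The families that arise in imaging, such as all discs or all boxes, lie in between.

A natural attempt is to impose the Benjamini–Hochberg (BH) condition in every region. A region may then contain rejections only if its thresholds sum to at most $\alpha$ times their number. This can be arbitrarily wasteful. Take regions $E\cup\{s_i\}$, $i=1,\dots,N$. Suppose the thresholds on $E$ sum to $2\alpha$, and the only discoveries are $s_1,\dots,s_N$, made at negligible thresholds. All $N$ discoveries are lost, although withdrawing $E$ would have saved them.

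A good procedure must therefore learn from the data which locations to withdraw. This raises two difficulties. A null p-value may influence whether its own location is kept. Moreover, removing a discovery on behalf of one region raises the FDR of the regions that overlap it.

### 1.3 The main idea

We regard the output of a threshold rule as a list of candidates, and filter it. Each candidate is judged by a rule trained on a random part of the other candidates. The rule must accept most new candidates, while leaving little threshold mass in any region that has few accepted candidates.

By the minimax theorem, it suffices to find such a rule against every prior on the list and on the region being examined. Against a prior, we withdraw locations that have appreciable posterior probability of lying in that region. These locations behave like a union of about $k$ posterior draws. This is why unions of regions govern the answer.

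### 1.4 Related work and contributions

Disjoint groups are treated by Efron (2008) and Li and Zhang (2023). The p-filter (Barber and Ramdas, 2017) and Focused BH (Katsevich et al., 2023) control several error rates at once, through self-consistency conditions like the one in Section 1.2. Post hoc bounds (Goeman and Solari, 2011; Rosenblatt et al., 2018; Périer et al., 2026) report how many false discoveries a region may contain. They do not produce one map with FDR at most $\alpha$ in every region. Gao et al. (2026) control the FDR simultaneously over null values rather than regions. We know of no earlier characterization of the cost for general overlapping families.

Our contributions are as follows.

1. Under independence, we identify the minimax price of regional FDR control for every family, up to universal constants (Theorems 1 and 2).
2. We relate the price to $\varepsilon$-nets and evaluate it for the usual shapes (Proposition 1 and Corollary 1).
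3. We give explicit filters, and a procedure that selects its thresholds from the data (Proposition 2 and Theorem 3).
4. For rare Gaussian signals and a suitable collection of candidate sparsity maps, we show that regional control is asymptotically free (Corollary 2).

Several ingredients come from other work. Leave-one-out arguments are standard in FDR theory (Blanchard and Roquain, 2008). We use subsampling for stability (Soloff et al., 2024) and boosting by filtering (Schapire, 1990). The regional constraints resemble multicalibration (Hébert-Johnson et al., 2018). Our Gibbs distributions are exponential mechanisms (McSherry and Talwar, 2007), applied to set systems as in Gupta et al. (2010). Csikós et al. (2019) used $\varepsilon$-net constructions to bound the VC dimension of unions from below.

### 1.5 Organization

Section 2 formulates the problem, and Section 3 determines the price. Section 4 develops the data-driven procedure. Section 5 discusses limitations, and the Appendix contains the proofs.

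## 2 Model and Problem Formulation

Let $\mathbb S$ be a set of $m$ locations with p-values $p(s)$. Let $H$ be the set of signal locations and $H_0=\mathbb S\setminus H$. Let $\mathcal A$ be a family of $N\ge1$ nonempty subsets of $\mathbb S$, called regions, fixed before the data are seen. For a possibly randomized procedure with rejection set $R$, define

$$\mathrm{FDR}_A=E\,\frac{|R\cap A\cap H_0|}{|R\cap A|\vee1},\qquad \mathrm{ETP}=E|R\cap H|.$$

The procedure is *regionally valid* at level $\alpha$ if $\mathrm{FDR}_A\le\alpha$ for every $A\in\mathcal A$. We consider two conditions on dependence.

**(A1)** For $s\in H_0$ and $x\in[0,1]$, $P\{p(s)\le x\mid p(s'),\,s'\ne s\}\le x$.

**(A2)** There is a known partition of $\mathbb S$ into $\chi$ classes such that (A1) holds within each class.

Condition (A1) holds if each null p-value is valid and independent of the others. Condition (A2) covers arbitrary dependence of range $r$ on a two- or three-dimensional lattice, with $\chi=(r+1)^2$ or $(r+1)^3$. Neither condition restricts the signal set or the marginal laws of the non-null p-values.

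A *threshold map* is a function $t:\mathbb S\to[0,1]$. Write

$$t(B)=\sum_{s\in B}t(s),\qquad C_t=\{s:p(s)\le t(s)\},\qquad k_t=t(\mathbb S)/\alpha .$$

Thus $C_t$ is the candidate list, and $\alpha k_t$ bounds its expected number of false positives. We measure the cost of regional validity by

$$\kappa(k)=\sup_{t:\,0<k_t\le k}\ \inf_R\ \sup_P\ \frac{E|C_t\setminus R|}{k_t}. \tag{2.1}$$

Here $P$ ranges over the distributions satisfying (A1). The infimum is over all procedures that are regionally valid at level $\alpha$ for every such $P$.

Let $\mathcal A_j$ consist of all unions of at most $j$ regions, including the empty union. Let $d(j)$ be its VC dimension, that is, the largest size of a set $\Omega$ whose subsets all have the form $F\cap\Omega$ with $F\in\mathcal A_j$. Define

$$\gamma(k)=\max\{d(j)/j:\ 1\le j\le\lceil k\rceil\vee1\}. \tag{2.2}$$

Then $\gamma\ge1$. Adding $\mathbb S$ to $\mathcal A$ raises each $d(j)$ by at most one, so global FDR control can always be included. Throughout, $c$ denotes a positive universal constant whose value may change.

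## 3 Regional Filtering and Its Price

### 3.1 A sufficient condition for validity

A *filter* maps each list $C\subseteq\mathbb S$ to a random subset $R\subseteq C$, using randomness independent of the data. Let $\psi_A(s,C)$ be the expectation of $1\{s\in R\}/(|R\cap A|\vee1)$ when the input is $C\cup\{s\}$. Call the filter *$\alpha$-safe for $t$* if

$$\sum_{s\in A}t(s)\,\psi_A(s,C)\le\alpha\quad\text{for all }C\subseteq\mathbb S\text{ and }A\in\mathcal A. \tag{3.1}$$

Suppose a safe filter is applied to $C_t$. Since $\psi_A(s,C_t)$ does not depend on $p(s)$, (A1) gives

$$\mathrm{FDR}_A=\sum_{s\in A\cap H_0}E\big[1\{p(s)\le t(s)\}\psi_A(s,C_t)\big]\le E\sum_{s\in A}t(s)\psi_A(s,C_t)\le\alpha .$$

Hence safe filters are regionally valid.

### 3.2 The minimax price

**Theorem 1.** *For every family $\mathcal A$, level $\alpha\in(0,1)$ and threshold map $t$, there is a filter that is $\alpha$-safe for $t$ and satisfies*

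$$E|C\setminus R|\le c\,k_t\,\gamma(k_t)\quad\text{for every }C\subseteq\mathbb S .$$

The bound does not depend on the length or arrangement of the list. A list much longer than $k_t\gamma(k_t)$ survives almost intact. In the example of Section 1.2, $d(j)\le j+1$ and $k_t$ is close to 2, so the loss is bounded however large $N$ is.

The next theorem applies to all procedures, including those that use the exact p-values or reject outside $C_t$.

**Theorem 2.** *Let $\alpha\le1/2$. For every integer $j\ge1$ there is a threshold map $t$ with $k_t\le32j$ and the following property. If $R$ is regionally valid at level $\alpha$ for all independent p-values with uniform nulls, then for some such distribution*

$$E|(C_t\cap H)\setminus R|\ge d(j)/8 .$$

*Consequently, for every family $\mathcal A$ and every $k\ge32$,*

$$c^{-1}\gamma(k)\le\kappa(k)\le c\,\gamma(k).$$

### 3.3 The geometry of the price

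An $\varepsilon$-net for $\Omega\subseteq\mathbb S$ is a subset of $\Omega$ that meets every region containing at least $\varepsilon|\Omega|$ points of $\Omega$. Let $f(\varepsilon)$ be the least integer such that every nonempty $\Omega$ has an $\varepsilon$-net of at most that size.

**Proposition 1.** *For all $j\ge1$ and $\varepsilon\in(0,1]$,*

$$d(j)\le2f\{1/(2j)\},\qquad f(\varepsilon)\le c\,\gamma(1/\varepsilon)/\varepsilon .$$

The statistical price is therefore, up to constants, the largest factor by which $\varepsilon$-nets must exceed $1/\varepsilon$ at scales $\varepsilon\ge1/k$.

**Corollary 1.** *Let $\alpha\le1/2$ and $k\ge32$. The price has the following orders. The upper bounds hold on every lattice. The lower bounds hold on all square or cubic lattices that are large enough in terms of $k$.*

| Regions | Order of $\kappa(k)$ |
|---|---|
| Intervals on the line; discs in the plane | $1$ |
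| Axis-parallel boxes in dimension 2 or 3 | $\log\log k$ |
| Lines or ellipses in the plane; ellipsoids in dimension 3 | $\log k$ |

*Moreover, $\gamma(k)\le\log_2(N+1)$ for every family of $N$ regions.*

In particular, the price stays bounded for fixed $k$ as the lattice is refined.

**Remark 1.** The proof shows that $d(j)\ge cj\log j$ for lines in the plane. By Proposition 1, $\varepsilon$-nets for lines can then require order $\varepsilon^{-1}\log(1/\varepsilon)$ points, as conjectured by Alon (2012). The best earlier bound known to us is that of Balogh and Samotij (2020). We do not use this by-product.

## 4 Spatial Multiple Testing with Regional Control

### 4.1 Two explicit filters

**The Gibbs filter.** Let $\beta=e\{1+\log(N+1)\}/\alpha$. Draw a subfamily $\mathcal F\subseteq\mathcal A$, with union $F$, with probability proportional to

$$N^{-|\mathcal F|}\exp\{\beta t(F)-|C\cap F|\}.$$

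Return $R=C\setminus F$. This tends to withdraw regions that have much threshold mass and few candidates.

**The one-pass filter.** Let $\eta=\{1+\log(2N)\}/\alpha$, and start with $y_A=1/(2N)$ for every region. Visit the locations in uniformly random order. Call $s$ *open* if it has not yet been visited, $\eta t(s)\le1$, and $\sum_{A\ni s}y_A\le1$. Skip any location that is not open at its turn. At an open location $s$:

1. For each $A\ni s$, multiply $y_A$ by $\exp\{\eta t(s)/(1+r_A)\}$, where $r_A$ counts the earlier rejections in $A$.
2. Reject $s$ if $s\in C$.

This takes $O(m+\sum_A|A|)$ arithmetic operations.

**Proposition 2.** *Both filters are $\alpha$-safe for $t$. For every $C$, the expected loss $E|C\setminus R|$ is at most*

$$e\{1+\log(N+1)\}k_t+1$$

*for the Gibbs filter, and at most*

$$\{1+\log(2N)\}\{1+8\log(eNm)\log(em)\}k_t+1$$

*for the one-pass filter.*

The order $\log N$ is the best possible in terms of $N$ alone. Indeed, $\gamma(1)=\log_2(N+1)$ when the regions are all the nonempty subsets of some set.

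### 4.2 Data-driven procedure

Let $\mathcal T$ be a finite collection of threshold maps, with a probability $\Pi$ on it. For example, $\mathcal T$ may contain the LAWS thresholds for many sparsity maps and overall levels. For each $t\in\mathcal T$, take a filter that is $(\alpha/e)$-safe for $t$, and let $\ell(t)$ bound its expected loss on every list.

**Algorithm 1.**

1. Compute the scores $S(t)=|C_t|-\ell(t)-e\,t(\mathbb S)$.
2. Draw $T\in\mathcal T$ with probability proportional to $\Pi(t)e^{S(t)}$.
3. Apply the filter for $T$ to $C_T$.

Under (A2), run the algorithm separately in each class at level $\alpha/\chi$, and pool the rejections.

### 4.3 Theoretical properties

**Theorem 3.** *Under (A1), Algorithm 1 is regionally valid at level $\alpha$, and*

$$\mathrm{ETP}\ge E\max_{t\in\mathcal T}\{S(t)+\log\Pi(t)\}.$$

*Under (A2), the pooled procedure is regionally valid at level $\alpha$. With the filters of Theorem 1 it satisfies*

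$$\mathrm{ETP}\ge E\max_{t\in\mathcal T}\big\{|C_t|-c\chi k_t\gamma(\chi k_t)+\chi\log\Pi(t)\big\}. \tag{4.1}$$

As an example, assume (A1) and fix weights $w$ with $w(\mathbb S)=1$ and a level $\alpha'\le\alpha$. Let $\mathcal T$ consist of the maps $(\alpha'jw)\wedge1$ for $0\le j\le m$, with prior mass at least $1/\{(j+1)(j+2)\}$. If weighted BH at level $\alpha'$ makes $r$ rejections, then (4.1) gives

$$\mathrm{ETP}\ge E\big[r\{1-c\gamma(r)\alpha'/\alpha\}-2\log(r+2)\big].$$

Regional validity thus costs about as much as dividing the nominal level by a multiple of $\gamma$.

Next consider a sequence of Gaussian problems with $\alpha$ fixed. Independently across locations,

$$\theta(s)\sim\mathrm{Bernoulli}\{\pi(s)\},\qquad Z(s)\mid\theta(s),\xi(s)\sim N\{\theta(s)\xi(s),1\}.$$

Each nonzero effect $\xi(s)$ is independent of $\theta(s)$ and has an arbitrary law depending on $s$. The p-values are two-sided. Put $n_1=\sum_s\pi(s)$ and $L=-\log\max_s\pi(s)$.

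**Corollary 2.** *Suppose $L\to\infty$ and $\log\gamma(m)=o(\sqrt L)$. Let $\mathcal P$ be a collection of sparsity maps with $\log|\mathcal P|=o(n_1)$, one of which lies between $\pi/2$ and $2\pi$. Put $Q=L\gamma(m)$. Run Algorithm 1 with the filters of Theorem 1 and the uniform prior on $\{\tilde\pi/Q:\tilde\pi\in\mathcal P\}$. Then*

$$\mathrm{ETP}\ge\mathrm{ETP}^*-o(n_1),$$

*where $\mathrm{ETP}^*$ is the largest ETP of any rule with at most $n_1$ expected false positives.*

**Remark 2.** The benchmark includes the conditional local fdr oracle at any marginal FDR level up to $1/2$. That oracle knows $\pi$ and all the effect laws, and it has no regional constraint. For the families in Corollary 1, the condition on $\gamma$ holds whenever $L/(\log\log m)^2\to\infty$. Cai, Sun and Xia (2022) ask how much is lost by weighting on sparsity alone. In this regime the loss is a vanishing fraction of the signals.

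## 5 Discussion

The results have four limitations.

* The guarantee holds for each region in expectation. It does not cover a region chosen after inspecting the map.
* The procedures are randomized.
* The constant in Theorem 1 is large, and its filter comes from a linear program of exponential size. We claim no efficient sampler for the Gibbs filter and report no numerical study. Attaining the price $\gamma$ in polynomial time remains open.
* The lower bound is a worst case over threshold maps, under independence. We do not know whether the factor $\chi$ in (4.1) is necessary, and long-range dependence is not covered.

## Appendix A Proofs of Main Results

### A.1 Preliminaries

We use three standard facts about a class of sets with VC dimension $v\ge1$.

* **(V1)** It has at most $(en/v)^v$ traces on any $n\ge v$ points (the Sauer–Shelah lemma).
* **(V2)** Its $i$-fold unions have VC dimension at most $2vi\log_2(3i)$ (Blumer et al., 1989, Lemma 3.2.3).
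* **(V3)** For an i.i.d. sample of size $j$, the expected supremum over the class of the absolute difference between empirical and true probabilities is at most $c_0\sqrt{v/j}$, with $c_0$ universal (Vershynin, 2018, Theorem 8.3.23).

Fact (V3) also holds for uniform sampling without replacement. To see this, draw with replacement until $j$ distinct values have appeared. Given the set of these values, the empirical measure of the first $j$ draws has expectation uniform on that set, by symmetry. Jensen's inequality gives the claim.

For integers $i>K\ge1$, apply (V2) to $\lceil i/K\rceil$-fold unions from $\mathcal A_K$. Since $\log_2(3x)\le2x$ for $x\ge1$, this gives

$$d(i)\le16(i/K)^2d(K)\quad(i>K),\qquad \gamma(ak)\le16a\,\gamma(k)\quad(a=1,2,\dots), \tag{A.1}$$

where the second inequality follows from the first.

### A.2 Proof of Theorem 1

A *scheme* assigns to each list $C$ a random pair $(X,U)$ of disjoint subsets of $\mathbb S$, with $X\subseteq C$. We think of $X$ as the examined candidates and $U$ as the accepted locations. Write $P_C$ and $E_C$ for its law and expectation. The scheme is *$\rho$-stable* if, whenever $s\notin C$ and $o=(X,U)$ is an outcome with $s\notin X$,

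$$(1-\rho)P_C(o)\le P_{C\cup\{s\}}(o)\le P_C(o).$$

**Lemma 1.** *Let $K\ge1$ be an integer, $D=K\gamma(K)$ and $\rho\in(0,1/2]$. Let $\mu$ be a measure on $\mathbb S$ with $\mu(\mathbb S)\le K/32$. There is a $\rho$-stable scheme such that, for all $C$ and all $A\in\mathcal A$,*

$$E_C\,\mu(A\cap U)\le\tfrac1{16}+E_C|C\cap A\cap U|,$$

$$E_C|C\setminus(X\cup U)|\le\tfrac1{16}\big(|C|+c_1D/\rho\big),$$

*where $c_1$ is universal.*

*Proof.* **Step 1: a finite game.** Put $n=\lceil1024(2+48c_0)^2D\rceil$, so that $n\ge4K$. Let $C^+$ be $C$ together with $h=\lceil n/\rho\rceil$ fixed dummy points. The dummies lie in no region and have $\mu$-mass zero. Note that $2n\le h\le c_1D/\rho$.

Let $x_1,x_2,\dots$ be a uniformly random ordering of $C^+$. Independently, let $J$ be uniform on $\{0,\dots,n-1\}$. Write $x=(x_1,\dots,x_J)$.

A *rule* assigns a number $u(s\mid x)\in[0,1]$ to every such sequence $x$ and every location or dummy $s\notin x$. The associated scheme takes $X$ to be the non-dummy points of $x$. It puts each location $s\notin x$ into $U$ independently with probability $u(s\mid x)$.

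Adding $s$ to $C$ multiplies the probability of a sequence of length $j$ that avoids $s$ by $1-j/(|C^+|+1)\in[1-\rho,1]$. So every rule gives a $\rho$-stable scheme.

Define the payoffs

$$V(C,*)=E\{1-u(x_{J+1}\mid x)\},$$

$$V(C,A)=E\Big\{\sum_{s\in A\setminus x}\mu(s)u(s\mid x)-4K\,1_A(x_{J+1})\,u(x_{J+1}\mid x)\Big\}.$$

Given $x$, the point $x_{J+1}$ is uniform on $C^+\setminus x$, whose size lies between $4K$ and $|C|+h$. The lemma therefore follows if one rule makes all these payoffs at most $1/16$.

The payoffs are finitely many affine functions of $u$, which ranges over a cube. By the minimax theorem, it suffices to treat a random pair $(C,A)$ with an arbitrary law, where $A\in\mathcal A\cup\{*\}$, and to find a rule with expected payoff at most $1/16$. We read $*$ as the empty set.

**Step 2: a reply to the prior.** Let $g(s\mid x)=P(s\in A\mid x)$. For $s\notin x$, put

$$\lambda_s=P(x_{J+1}=s\mid x),\qquad g_s=g(s\mid x),\qquad g_s^+=P(s\in A\mid x,\,x_{J+1}=s),$$

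with $g_s^+=0$ if $\lambda_s=0$. Also put

$$\Lambda_s=\log\frac{1+Kg_s}{1+Kg_s^+}.$$

Writing $u_s=u(s\mid x)$, the expected payoff is at most $E\sum_{s\notin x}\phi_s$, where

$$\phi_s=\lambda_s(1-u_s)+u_s\{\mu(s)g_s-4K\lambda_sg_s^+\}.$$

Set $u_s=0$ if both $Kg_s>1$ and $\mu(s)g_s>2K\lambda_sg_s^+$. Otherwise set $u_s=1$. We claim that

$$\phi_s\le\mu(s)/K+2\lambda_s\Lambda_s. \tag{A.2}$$

If $u_s=1$, then $\mu(s)g_s\le\mu(s)/K+2K\lambda_sg_s^+$. Hence $\phi_s\le\mu(s)/K-2K\lambda_sg_s^+$, and (A.2) follows from $\Lambda_s\ge-Kg_s^+$.

If $u_s=0$, then $\phi_s=\lambda_s$, and we may assume $\lambda_s>0$. In this case

$$e^{-\Lambda_s}\le\frac1{1+Kg_s}+\frac{g_s^+}{g_s}\le\frac12+\frac{\mu(s)}{2K\lambda_s}.$$

Now (A.2) follows from $\Lambda_s\ge1-e^{-\Lambda_s}$.

Define

$$a_j=E\log\{1+Kg(x_{j+1}\mid x_1,\dots,x_j)\},\qquad b_j=E\log\{1+Kg(x_j\mid x_1,\dots,x_j)\}.$$

Summing (A.2) shows that the expected payoff is at most

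$$\frac1{32}+\frac2n\sum_{j=0}^{n-1}(a_j-b_{j+1})\le\frac1{32}+\frac2n\Big\{\log(1+K)+\sum_{j=1}^{n-1}(a_j-b_j)\Big\}. \tag{A.3}$$

**Step 3: unions of posterior draws.** With $\zeta=K/(K+1)$, the logarithmic series gives, for $g\in[0,1]$,

$$\log(1+Kg)=\sum_{i\ge1}\frac{\zeta^i}{i}\{1-(1-g)^i\}. \tag{A.4}$$

The quantity $1-\{1-g(s\mid x)\}^i$ is the probability that $s$ lies in the union of $i$ independent draws from the posterior of $A$. This union belongs to $\mathcal A_i$.

The posterior depends on $x_1,\dots,x_j$ only through their set. So $b_j$ is the expected average of $\log(1+Kg)$ over the sample, and $a_j$ is its expected average over the rest of $C^+$. Since $j\le|C^+|/2$, the difference of the two averages is at most twice the absolute difference between the sample and population averages. Applying (V3) to each term of (A.4), conditionally on $(C,A)$, gives

$$a_j-b_j\le\frac{2c_0}{\sqrt j}\sum_{i\ge1}\frac{\zeta^i}{i}\sqrt{d(i)}.$$

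For $i\le K$ we have $d(i)\le Di/K$, so these terms sum to at most $2\sqrt D$. For $i>K$ we have $d(i)\le16D(i/K)^2$ by (A.1). Since $\sum_{i\ge1}\zeta^i=K$, those terms sum to at most $4\sqrt D$.

Thus $a_j-b_j\le12c_0\sqrt{D/j}$. Also $\log(1+K)\le\sqrt D$. So (A.3) is at most

$$\frac1{32}+(2+48c_0)\sqrt{D/n}\le\frac1{16}.\qquad∎$$

**Lemma 2.** *For $K$, $D$ and $\mu$ as in Lemma 1, there is a $\frac12$-stable scheme such that, for all $C$ and all $A\in\mathcal A$,*

$$E_C\,\mu(A\cap U)\le1+E_C|C\cap A\cap U|,\qquad E_C|C\setminus(X\cup U)|\le1+8c_1D.$$

*Proof.* Choose $I$ with $16^{I+1}\ge m$, and set $C_I=C$. For $i=I,I-1,\dots,0$, apply to $C_i$ the scheme of Lemma 1 with parameters $2^iK$, $2^i\mu$ and $\rho_i=2^{-i-2}$. Call the result $(X_i,U_i)$, and put $C_{i-1}=C_i\setminus(X_i\cup U_i)$. Finally let

$$X=\bigcup_iX_i,\qquad U=\Big(\bigcup_iU_i\Big)\setminus X.$$

Consider a history of all the stages in which $s\notin C$ is never examined. Adding $s$ to $C$ changes each input at most by adding $s$. The probability of the history is therefore multiplied by a factor between $\prod_i(1-\rho_i)\ge1/2$ and $1$. Summing over histories proves stability.

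The sets $C_i\cap U_i$ are disjoint subsets of $C\cap U$. Hence

$$E\mu(A\cap U)\le\sum_i2^{-i}\big\{\tfrac1{16}+E|C_i\cap A\cap U_i|\big\}\le1+E|C\cap A\cap U|.$$

By (A.1), $2^iK\gamma(2^iK)/\rho_i\le64\cdot8^iD$. Therefore

$$E|C_{i-1}|\le\big(E|C_i|+64c_18^iD\big)/16.$$

Iterating gives $E|C_{-1}|\le1+8c_1D$, and $C_{-1}=C\setminus(X\cup U)$. ∎

*Proof of Theorem 1.* If $k_t\le1$, the identity filter is safe and loses nothing. Otherwise use Lemma 2 with $\mu=8t/\alpha$ and $K=256\lceil k_t\rceil$. Define

$$q(s,C)=P_{C\setminus\{s\}}(s\in U).$$

The filter rejects each $s\in C$ independently with probability $q(s,C)$. Stability gives three facts:

$$\tfrac12q(s,C)\le P_C(s\in U)\le q(s,C), \tag{A.5}$$

$$1-q(s,C)\le2P_C(s\notin X\cup U)\qquad(s\in C), \tag{A.6}$$

$$q(s',C\cup\{s\})\ge\tfrac12q(s',C)\qquad(s'\ne s). \tag{A.7}$$

By (A.6) and (A.1), the expected loss is at most $2+16c_1K\gamma(K)\le c\,k_t\gamma(k_t)$.

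For safety, fix $C$ and $A$, and let $r=E_C|C\cap A\cap U|$. Fix $s\in A$. On input $C\cup\{s\}$, let $Y$ be the number of rejections in $A\setminus\{s\}$. It is a sum of independent Bernoulli variables, independent of the decision at $s$. By (A.5) and (A.7), its mean $\sigma$ is at least $(r-1)/2$. Thus

$$E\frac1{1+Y}=\int_0^1Ez^Y\,dz\le\int_0^1e^{-\sigma(1-z)}dz\le\frac1{\sigma\vee1}\le\frac4{1+r}.$$

Using (A.5) and Lemma 2, we obtain

$$\sum_{s\in A}t(s)\psi_A(s,C)\le\frac\alpha8\cdot\frac4{1+r}\cdot2E_C\,\mu(A\cap U)\le\alpha.\qquad∎$$

### A.3 Proof of Theorem 2

Let $\Omega$ be a set of size $d=d(j)$ shattered by $\mathcal A_j$. Put $\tau=\min(1,32\alpha j/d)$ and $t=\tau1_\Omega$, so that $k_t\le32j$. Let $H$ be a uniformly random subset of $\Omega$. Given $H$, the p-values are independent, uniform on $[0,\tau]$ in $H$, and uniform on $[0,1]$ elsewhere. Then $H\subseteq C_t$.

If $\tau=1$, the data have the global null law. Every $s\in\Omega$ lies in some region, so $P(s\in R)\le\alpha$. Hence $E|R\cap H|\le d/4$.

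Suppose $\tau<1$, and condition on $H$. By shattering, there are at most $j$ regions $A_i$ whose union meets $\Omega$ exactly in $\Omega\setminus H$. They contain no signal, so each event $G_i=\{R\cap A_i\ne\emptyset\}$ has probability at most $\alpha$.

Partition $\Omega\setminus H$ into sets $B_i\subseteq A_i$. The count $M_i=|C_t\cap B_i|$ has mean $\tau|B_i|$ and variance at most $\tau|B_i|$. By the Cauchy–Schwarz inequality,

$$E|R\cap C_t\cap B_i|\le E(M_i1_{G_i})\le\alpha\tau|B_i|+\sqrt{\alpha\tau|B_i|}.$$

Sum over $i$ and average over $H$. Using Jensen's inequality and $\alpha j=\tau d/32$, we get

$$E|(R\cap C_t\cap\Omega)\setminus H|\le\frac{\alpha\tau d}2+\sqrt{\frac{\alpha j\tau d}2}\le\frac{3\tau d}8.$$

For $s\in\Omega$, the law of the data given $s\in H$ equals their law given $s\notin H$ and $p(s)\le\tau$. The left side above therefore equals $\tau E|R\cap H|$, and so $E|R\cap H|\le3d/8$.

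In both cases $E|H\setminus R|\ge d/8$, and some fixed $H$ satisfies the same bound.

It follows that $\kappa(k)\ge d(j)/(256j)$ for all $j\le\lfloor k/32\rfloor$. By (A.1), $\kappa(k)\ge\gamma(k)/c$. The upper bound is Theorem 1. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $\Omega$ be shattered by $\mathcal A_j$, and let $Y$ be a $1/(2j)$-net for it. The set $\Omega\setminus Y$ is covered by at most $j$ regions that miss $Y$. Each contains fewer than $|\Omega|/(2j)$ points of $\Omega$. Hence $|Y|\ge|\Omega|/2$, which proves the first inequality.

For the second, take $K=2^I\in[4/\varepsilon,8/\varepsilon)$ and put $K_i=K/2^i$. Start from $\Omega_0=\Omega$, and proceed as follows for $i=0,\dots,I$, stopping if $\Omega_i$ is empty.

By (V3), there is a set $Y_i\subseteq\Omega_i$ of size at most $c\,d(K_i)$ that meets every member of $\mathcal A_{K_i}$ containing a quarter of $\Omega_i$. Repeatedly select a region that misses $Y_i$ and covers at least $|\Omega_i|/K_i$ previously uncovered points of $\Omega_i$, until none remains. Let $\Omega_{i+1}$ be the set of covered points. At most $K_i$ regions are selected, so $|\Omega_{i+1}|<|\Omega_i|/4$.

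A region that misses every $Y_i$ has fewer than $|\Omega_i|/K_i\le2^{-i}|\Omega|/K$ points in $\Omega_i\setminus\Omega_{i+1}$. Also $|\Omega_{I+1}|\le|\Omega|/K$. In total it has fewer than $3|\Omega|/K\le\varepsilon|\Omega|$ points of $\Omega$. So $\bigcup_iY_i$ is an $\varepsilon$-net. Its size is at most $2cK\gamma(K)$, and (A.1) finishes the proof. ∎

*Proof of Corollary 1.* By Theorem 2, it suffices to evaluate $\gamma$. The last assertion follows from $|\mathcal A_j|\le(N+1)^j$.

Intervals have nets of size $O(1/\varepsilon)$, and so do discs (Matoušek et al., 1990). Axis-parallel boxes in dimensions 2 and 3 have nets of size $O\{\varepsilon^{-1}\log\log(1/\varepsilon)\}$ (Aronov et al., 2010). Some planar point sets require this order for rectangles (Pach and Tardos, 2013). Such a set embeds in a lattice by ranking its coordinates. Proposition 1 now gives the first two rows.

The families in the third row have bounded VC dimension, so (V2) gives the upper bound. Thin ellipses and ellipsoids reproduce the traces of lines on a finite planar set. It remains to show that $d(j)\ge cj\log j$ for lines when $j\ge2^9$, since smaller $j$ only affect the constant.

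Let $B=\lfloor\frac13\log_2j\rfloor\ge3$. Consider the lines $y=ax+b$ with integers $1\le a\le4^B$ and $1\le b\le4j$. Each has exactly $B$ points in the grid $\{1,\dots,B\}\times\{1,\dots,5j\}$. Draw $j$ of these lines independently and uniformly, and let $F$ be the union of their traces.

A fixed line is drawn with probability at most $4^{-B}$. If it is not drawn, covering its points requires $B$ distinct draws. Each draw passes through a given point with probability at most $1/(4j)$. So the trace of the line lies in $F$ with probability at most $2\cdot4^{-B}$.

By Markov's inequality, with probability at least $1/2$ the set $F$ contains the traces of at most a fraction $4^{1-B}$ of the lines. Each such value of $F$ has probability at most $4^{(1-B)j}$. There are therefore at least $\frac124^{(B-1)j}\ge2^{Bj}$ distinct unions on $5Bj$ points. Fact (V1) gives $d(j)\ge cBj$. ∎

### A.5 Proof of Proposition 2

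*The Gibbs filter.* Adding $s$ to $C$ does not change the weight of a subfamily with $s\notin F$. It divides the normalizing constant by at most $e$. Hence

$$\sum_{s\in A}t(s)\psi_A(s,C)\le e\,E\frac{t(A\setminus F)}{|R\cap A|\vee1},$$

where the expectation is under input $C$.

Let $W=\beta t(A\setminus F)-|R\cap A|$, which is zero if $A\in\mathcal F$. Adding $A$ to a subfamily that lacks it multiplies the weight by $e^W/N$. So

$$E\big(e^W1\{A\notin\mathcal F\}\big)=N\,P(A\in\mathcal F)\le N.$$

By Jensen's inequality, $E\max(W,0)\le\log(N+1)$. The sum in (3.1) is therefore at most $e\{1+\log(N+1)\}/\beta=\alpha$.

For the loss, the empty subfamily shows that the normalizing constant is at least 1. Therefore

$$E\exp\{|C\cap F|-\beta t(F)\}\le(1+1/N)^N\le e.$$

Jensen's inequality gives $E|C\cap F|\le\beta t(\mathbb S)+1$.

*The one-pass filter.* Each $y_A$ is at most 1 before an update, so it never exceeds $e$. Thus, on every run,

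$$\sum_{s\in A}\frac{t(s)\,1\{s\text{ is open at its turn}\}}{1+r_A}\le\frac{1+\log(2N)}\eta=\alpha,$$

where $r_A$ is evaluated at the turn of $s$. The run before that turn does not depend on whether $s\in C$. Taking expectations proves (3.1).

At most $\eta t(\mathbb S)$ locations have $\eta t(s)>1$. Any other candidate $s$ is lost only if $\sum_{A\ni s}y_A$ rises from at most $1/2$ to more than 1, through steps before which $s$ is open.

Let $s_i$ be the $i$th location visited. Let $n_{A,i}$ and $r_{A,i}$ be the numbers of open candidates and of rejections in $A$ just before step $i$. Let $\Delta_iy_A$ be the increment of $y_A$ at that step. Using $e^x-1\le2x$ on $[0,1]$, and $\sum_{A\ni s_i}y_A\le1$ when $s_i$ is open, the number of these other lost candidates is at most

$$2\sum_i\sum_An_{A,i}\,\Delta_iy_A\le4\eta\sum_it(s_i)\max_A\frac{n_{A,i}}{1+r_{A,i}}. \tag{A.8}$$

Step $i$ produces a rejection in $A$ with conditional probability at least $n_{A,i}/m$. Hence

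$$\exp\Big\{\sum_{i'<i}\frac{n_{A,i'}}{2m}-r_{A,i}\Big\}$$

is a supermartingale. Moreover, $n_{A,i}$ is nonincreasing in $i$. By Ville's inequality and a union bound, with probability at least $1-1/m$,

$$\frac{(i-1)n_{A,i}}{2m}\le r_{A,i}+\log(Nm)\quad\text{for all }A\text{ and }i.$$

On this event, the maximum in (A.8) is at most $2(m/i)\log(eNm)$. Since $Et(s_i)=t(\mathbb S)/m$, the event contributes at most $8\eta t(\mathbb S)\log(eNm)\log(em)$ to the expected loss. Its complement contributes at most 1. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $\omega(t)$ be the conditional probability that $T=t$ given the data. Let $\omega_s(t)$ be its infimum over the value of $p(s)$. Changing $p(s)$ moves all scores in the same direction, each by at most one. So $\omega_s(t)\le\omega(t)\le e\,\omega_s(t)$.

Write $\psi_{A,t}$ for the function $\psi_A$ of the filter attached to $t$. For $s\in H_0$, condition (A1) gives

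$$E\big[\omega(t)1\{p(s)\le t(s)\}\psi_{A,t}(s,C_t)\big]\le e\,t(s)\,E\big[\omega(t)\psi_{A,t}(s,C_t)\big].$$

Summing over $s\in A\cap H_0$ and over $t$ proves $\mathrm{FDR}_A\le\alpha$.

The same argument with $\psi_{A,t}$ replaced by 1 gives $E|R\cap H_0|\le e\,E\,T(\mathbb S)$. Therefore $\mathrm{ETP}\ge E\,S(T)$. By nonnegativity of relative entropy,

$$\sum_t\omega(t)S(t)\ge\log\sum_t\Pi(t)e^{S(t)}\ge\max_t\{S(t)+\log\Pi(t)\}.$$

Under (A2), the false discovery proportion of the pooled set in $A$ is at most the sum of the proportions for the classes. This proves validity.

For (4.1), restrict each threshold map and its list to a class. At level $\alpha/\chi$, the resulting values of $k_t$ sum over the classes to $\chi k_t$, and each is at most $\chi k_t$. Apply the ETP bound just proved in each class, use Theorem 1 and (A.1), and sum. ∎

*Proof of Corollary 2.* Take $t=\tilde\pi/Q$ with $\pi/2\le\tilde\pi\le2\pi$. Since $d(j)\le m$, we have $\gamma(k)\le\gamma(m)$ for all $k$. Thus $k_t\gamma(k_t)\le2n_1/(\alpha L)$. Applying Theorem 3 conditionally on the effects gives

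$$\mathrm{ETP}\ge E|C_t|-o(n_1).$$

Write $z(x)=\Phi^{-1}(1-x)$, and ignore locations with $\pi(s)=0$. A signal at $s$ belongs to $C_t$ with probability at least

$$E\,\Phi\big[|\xi(s)|-z\{\pi(s)/(4Q)\}\big].$$

Now take any rule with at most $n_1$ expected false positives. By independence, its decision at $s$ is a randomized test based on $Z(s)$, of some size $a_s$. For large $L$ we have $\sum_sa_s\le2n_1$. The locations with $a_s>Q\pi(s)$ therefore carry at most $2n_1/Q=o(n_1)$ expected signals.

At the other locations, the Neyman–Pearson lemma bounds the power by

$$E\,\Phi\big[|\xi(s)|-z\{Q\pi(s)\}\big].$$

The normal hazard rate at $z>0$ is at least $z$, and $\log Q=o(\sqrt L)$. Hence, uniformly in $s$,

$$z\{\pi(s)/(4Q)\}-z\{Q\pi(s)\}\le\frac{\log(4Q^2)}{z(Qe^{-L})}=o(1).$$

Since $\Phi$ is Lipschitz, the two power bounds differ by $o(1)$ uniformly. Summing with weights $\pi(s)$ gives $\mathrm{ETP}^*\le E|C_t|+o(n_1)$. ∎
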